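# Technical Report: A Short Proof of the Tracking Bound for Totally Asynchronous Time-Varying Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report gives a short, self-contained proof of Behrendt and Hale's finite-time tracking bound for totally asynchronous projected gradient descent. The proof follows one block value backward in time, passing from each computation to its worst input. Every communication cycle contains a computation on this chain, so the bound reduces to a scalar recursion. No nested sets and no time-invariant convergence theorem are needed. The stepsize range printed with the original result is too large, as a three-agent example shows. We prove the bound with its original constants under a corrected condition. This condition covers every stepsize for which the original argument is valid, and it is necessary for quadratic problems with scalar blocks and interior minimizers.

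## I. Introduction

A network that optimizes a changing objective has to follow a moving minimizer. If its agents compute at unrelated times and their messages have no delay bound, then one update may combine values produced under many earlier objectives.

Behrendt and Hale [1] showed that block gradient descent can track the minimizer in this setting when the Hessian is block diagonally dominant. Their main result, [1, Theorem 2], bounds the tracking error in terms of the number of communication cycles completed for each objective. Its proof first establishes strong convexity, then builds a nested family of sets and verifies four properties of that family. It next imports a time-invariant convergence theorem from [2] and restarts that theorem at every change of objective.

That approach controls all values in the network at once. We observe that one value at a time is enough, because the error of a computed block is bounded in terms of a single input, the one with the largest error. Following these inputs backward produces a chain that ends at an initial value. Along the chain, a computation contracts the error, a transmission preserves it, and a change of objective adds at most the displacement of the minimizer.

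**Summary of Contributions:**

- We prove the tracking bound from a one-step estimate and one backward chain (Theorem 1). Beyond elementary linear algebra, the proof uses only the mean value inequality and basic properties of projections.
- We show that the same chain handles cycles that span several objectives (Corollary 1).
- We give a sharp stepsize condition for the bound with the constants of [1] (Corollary 2 and Proposition 2). Under the condition printed in [1], the bound is false and the algorithm can fail to converge (Section VI).

**Related Work.** The analysis of asynchronous iterations by maximum-norm contraction goes back to Chazan and Miranker [3] and Baudet [4]. The nested-set method is presented in [5, Section 6.2]. Communication cycles appear in [6], and they are combined with nested sets in [1], [2], and more recently [7]. Feyzmahdavian and Johansson [8] shorten time-invariant analyses by means of comparison lemmas for delayed sequence inequalities.

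Our one-step estimate, Proposition 1, is the standard diagonal dominance calculation and is not new. Versions appear in [5] and [1, Appendix]. Ubl and Hale [2] have the same stepsize threshold for time-invariant quadratic programs.

The chain has two close precedents. Hook and Dingle [9] bound the error of asynchronous Jacobi iteration through the dependency graph of its computations. Bernstein and Dall'Anese [10] select a worst delayed input to obtain a scalar tracking recursion, assuming bounded delays and a computation by every agent at every step. What we add is that a single chain of worst inputs meets every cycle and can be carried through the changes of objective. This replaces both the invariance argument and the restarts.

Sections II and III describe the problem and the algorithm. Section IV contains the proof. Section V discusses stepsizes, Section VI gives the counterexample, and Section VII concludes.

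## II. Problem Formulation

This section recalls the setting of [1]. Write $[N]=\{1,\dots,N\}$ for the set of agents and $\mathcal T=\{0,\dots,T\}$ for the horizon.

**Problem 1.** For each $t\in\mathcal T$, minimize $f(u,t)$ over $u\in U\subseteq\mathbb R^n$.

**Assumption 1.** Each $f(\cdot,t)$ is twice continuously differentiable.

**Assumption 2.** $U=U_1\times\dots\times U_N$, where each $U_i\subseteq\mathbb R^{n_i}$ is non-empty, compact, and convex.

Vectors are split accordingly into blocks $u_1,\dots,u_N$, and $\nabla_i$ denotes the gradient in block $i$. The Hessian $H(u,t)=\nabla^2f(u,t)$ has blocks $H_{ij}(u,t)$. Put
$$R_i(u,t)=\sum_{j\ne i}\|H_{ij}(u,t)\|_2 .$$

**Assumption 3.** For each $t$ there is a $\beta_t>0$ such that, for all $u\in U$ and $i\in[N]$,
$$\lambda_{\min}\big(H_{ii}(u,t)\big)\ge R_i(u,t)+\beta_t .$$

This is the dominance assumption of [1], since $\|A^{-1}\|_2^{-1}=\lambda_{\min}(A)$ for symmetric positive definite $A$.

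Let $\hat u^t$ be a minimizer of $f(\cdot,t)$ over the compact set $U$. We will not need its uniqueness.

**Assumption 4.** $\|\hat u^{t+1}-\hat u^t\|_2\le\sigma_t$ for $0\le t<T$.

## III. Asynchronous Update Law

### A. Time and Timescale Separation

Agents act at ticks $k=0,1,2,\dots$, and tick $k$ takes the network from time $k$ to time $k+1$. The objective $f(\cdot,t)$ is in force for $\kappa_t\ge1$ ticks. Set $\eta_{-1}=0$ and $\eta_t=\kappa_0+\dots+\kappa_t$. We call the ticks $\eta_{t-1}\le k<\eta_t$ *period $t$*.

### B. Formal Algorithm Statement

Agent $i$ holds a vector $u^i(k)$ with blocks $u^i_j(k)$. The initial vectors $u^i(0)$ may differ between agents. We take them in $U$, where Assumption 3 applies. Let $\Pi_{U_i}$ be the Euclidean projection onto $U_i$, and let $\gamma_t>0$ be the stepsize in period $t$.

**Algorithm 1** ([1])**.** At a tick $k$ of period $t$, each agent $i$ may do either, both, or neither of the following.

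1. *Compute:* set $u^i_i(k+1)=\Pi_{U_i}\big[u^i_i(k)-\gamma_t\nabla_if(u^i(k),t)\big]$.
2. *Receive:* for one or more $j\ne i$, set $u^i_j(k+1)=u^j_j(s)$, where $s\le k+1$ is the time at which agent $j$ sent the message.

All other blocks keep their values.

Because $U$ is a product, every $u^i(k)$ lies in $U$.

**Assumption 5.** Messages from one agent to another arrive in their order of sending.

The corresponding assumption in [1] also requires that agents never stop computing or communicating. The finite-time bound does not need this.

Every block held by an agent is an initial value or the result of one computation, possibly copied by a message. We regard this origin as part of the *value*. Thus copies are the same value, while different computations produce different values even if they agree numerically.

## IV. Convergence Results

This section proves the tracking bound, beginning with the effect of a single computation.

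**Definition 1** (Errors)**.** The block-maximum norm is $\|u\|_{2,\infty}=\max_{j}\|u_j\|_2$. The error of a value $w$ of block $j$, relative to objective $t$, is $e_t(w)=\|w-\hat u^t_j\|_2$.

Define
$$\Lambda_t=\max_{u\in U}\max_{i\in[N]}\sum_{j=1}^N\|H_{ij}(u,t)\|_2,\qquad \bar q_t=\max\{1-\gamma_t\beta_t,\ \gamma_t\Lambda_t-1\}.$$
Since $0<\beta_t\le\Lambda_t$, we have $\bar q_t\in[0,1]$ whenever $\gamma_t\le2/\Lambda_t$.

**Proposition 1.** *Let Assumptions 1–3 hold, let $y\in U$, and let $z=\Pi_{U_i}[y_i-\gamma_t\nabla_if(y,t)]$. Then*
$$\|z-\hat u^t_i\|_2\le\bar q_t\,\|y-\hat u^t\|_{2,\infty}.\tag{1}$$

*Proof:* Drop the index $t$, and put $g(u)=u_i-\gamma\nabla_if(u)$ and $d=y-\hat u$. First-order optimality in block $i$ says that $\hat u_i=\Pi_{U_i}[g(\hat u)]$. Non-expansiveness of the projection and the mean value inequality give
$$
\begin{aligned}
\|z-\hat u_i\|_2\le\|g(y)-g(\hat u)\|_2
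&\le\Big\|(I-\gamma H_{ii})d_i-\gamma\sum_{j\ne i}H_{ij}d_j\Big\|_2\\
&\le\big(\|I-\gamma H_{ii}\|_2+\gamma R_i\big)\|d\|_{2,\infty},
\end{aligned}
$$
with $H$ and $R_i$ evaluated at some point of the segment $[\hat u,y]\subseteq U$. By symmetry, $\|I-\gamma H_{ii}\|_2=|1-\gamma\lambda|$ for an eigenvalue $\lambda$ of $H_{ii}$. Since $\lambda-R_i\ge\beta$ and $\lambda+R_i\le\Lambda$,
$$|1-\gamma\lambda|+\gamma R_i=\max\{1-\gamma(\lambda-R_i),\ \gamma(\lambda+R_i)-1\}\le\bar q.\qquad\blacksquare$$

**Definition 2** (Communication cycle)**.** An interval of ticks $[a,b)$ is a *cycle* if, within it, every agent computes and receives from every other agent a value computed within the interval. Let $c(t)\ge0$ be the largest number of disjoint cycles contained in period $t$.

**Lemma 1.** *Let Assumption 5 hold and let $[a,b)$ be a cycle. Every value held by an agent at time $b$ or later was computed at tick $a$ or later.*

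*Proof:* During the cycle, every block of every agent is overwritten by such a value. Any subsequent overwrite comes from a later computation or a later message, and so is at least as recent. $\blacksquare$

Let $D_0=\max_i\|u^i(0)-\hat u^0\|_{2,\infty}$. The following is the main result.

**Theorem 1** (Finite-Time Tracking Bound)**.** *Let Assumptions 1–5 hold. For each $t$, let $0<\gamma_t\le2/\Lambda_t$ and $q_t\ge\bar q_t$. Then, for all $t\in\mathcal T$ and $i\in[N]$, Algorithm 1 satisfies*
$$\|u^i(\eta_t)-\hat u^t\|_{2,\infty}\le D_0\prod_{\theta=0}^tq_\theta^{c(\theta)}+\sum_{p=1}^t\sigma_{p-1}\prod_{r=p}^tq_r^{c(r)},\tag{2}$$
*where $0^0=1$.*

*Proof:* The right side is non-decreasing in each $q_r$, so we may take $q_r=\bar q_r\le1$.

Let $w(\eta_t)$ be any block of $u^i(\eta_t)$, and define $w(k)$ for $k=\eta_t-1,\dots,0$ as follows.

- If $w(k+1)$ was computed at tick $k$, say by agent $j$ in period $r$, let $w(k)$ be a block of $u^j(k)$ with the largest error $e_r$. Call this tick *active*.
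- Otherwise, let $w(k)=w(k+1)$.

By construction, $w(k)$ is initial or was computed before tick $k$, and some agent holds it at time $k$ or later.

Every cycle $[a,b)$ with $b\le\eta_t$ contains an active tick. Indeed, Lemma 1 shows that $w(b)$ was computed at tick $a$ or later, so $w(b)\ne w(a)$.

Period $r\le t$ therefore has at least $c(r)$ active ticks. At each of them, Proposition 1 gives $e_r(w(k+1))\le q_r\,e_r(w(k))$, and at the other ticks $w$ does not change. Hence
$$e_r(w(\eta_r))\le q_r^{c(r)}\,e_r(w(\eta_{r-1})).$$
Since $w(0)$ is initial, $e_0(w(0))\le D_0$. Assumption 4 and the triangle inequality give $e_r\le e_{r-1}+\sigma_{r-1}$. Thus the numbers $E_r=e_r(w(\eta_r))$ satisfy
$$E_0\le q_0^{c(0)}D_0,\qquad E_r\le q_r^{c(r)}(E_{r-1}+\sigma_{r-1})\quad(1\le r\le t).$$
Expanding this recursion bounds $E_t$ by the right side of (2). The block $w(\eta_t)$ was arbitrary, so (2) follows. $\blacksquare$

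The case $t=0$ is the time-invariant bound of [1]. If $c(t)\ge1$, $q_t\le q<1$, and $D_0,\sigma_t\le B$ for all $t$, then the right side of (2) is at most $B(q+q^2+\cdots)=Bq/(1-q)$. This is the asymptotic bound of [1].

**Remark 1.** A proof that restarts at each change of objective must also bound the messages then in transit. Here they need no separate treatment, since $w(k)$ may itself be in transit at time $k$.

**Remark 2.** In [1], values need only reach the agents that use them. Suppose that $\nabla_if$ depends only on the blocks in a fixed set $S_i\ni i$, and that agent $i$ stores and receives only those blocks. Then $H_{ij}=0$ for $j\notin S_i$. The proof is unchanged, with every maximum over an agent's blocks taken over the blocks it stores.

The argument that a cycle contains an active tick makes no reference to periods. It therefore also gives a tracking bound when the objective changes so often that every $c(t)$ is zero.

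**Corollary 1** (Cycles Spanning Several Objectives)**.** *Let Assumptions 1–5 hold, with $\bar q_t\le q<1$ for all $t$. Let $0=b_0<\dots<b_m<\eta_T$, and let $t_\ell$ be the period containing tick $b_\ell$. Suppose that, for $1\le\ell\le m$, the interval $[b_{\ell-1},b_\ell)$ is a cycle and $\sum_{t_{\ell-1}\le r<t_\ell}\sigma_r\le S$. Then, for all $i\in[N]$,*
$$\|u^i(b_m)-\hat u^{t_m}\|_{2,\infty}\le q^mD_0+\frac{S}{1-q}.$$

*Proof:* Start the chain at any block of $u^i(b_m)$, and put $F_\ell=e_{t_\ell}(w(b_\ell))$. During each cycle the error is contracted by $q$ at least once, and changes of objective add at most $S$ in total. Hence $F_\ell\le qF_{\ell-1}+S$, with $F_0\le D_0$. Expanding gives the result. $\blacksquare$

## V. Stepsize Selection

This section relates Theorem 1 to the statement in [1]. There, $L_t$ is the bound on $\|H(\cdot,t)\|_2$ over $U$, and (2) is stated with
$$q_t=\max\{|1-\gamma_t\beta_t|,\ |1-\gamma_tL_t|\}.\tag{3}$$
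The stepsize condition printed in [1, Proposition 1] is
$$\gamma_t<\Big(\max_{u\in U}\max_{i\in[N]}R_i(u,t)\Big)^{-1},\tag{4}$$
and it is asserted there that $q_t<1$. Section VI shows that (2) can fail even when both (4) and $q_t<1$ hold. The next result gives the correction.

**Corollary 2** (Tracking Bound with the Original Constants)**.** *Let Assumptions 1–5 hold, and define $q_t$ by (3). Then (2) holds if, for each $t$, at least one of the following is true:*

*(a) $\gamma_t\le2/(\beta_t+\Lambda_t)$;*

*(b) $q_t\le1$ and $\gamma_t\Lambda_t\le1+q_t$.*

*Proof:* In case (a), $\bar q_t=1-\gamma_t\beta_t\le q_t$. In case (b), both terms defining $\bar q_t$ are at most $q_t$. In both cases $\gamma_t\le2/\Lambda_t$, so Theorem 1 applies. $\blacksquare$

Case (a) already contains every stepsize for which the argument of [1] is valid. The appendix of [1] relies on the identity
$$\|I-\gamma_tH_{ii}\|_2=1-\gamma_t\lambda_{\min}(H_{ii})$$
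for all $u$ and $i$, which is equivalent to $\gamma_t\big(\lambda_{\min}(H_{ii})+\lambda_{\max}(H_{ii})\big)\le2$. At a pair $(u,i)$ attaining $\Lambda_t$, Assumption 3 gives
$$\beta_t+\Lambda_t\le\lambda_{\min}(H_{ii})+\lambda_{\max}(H_{ii})\le2L_t.$$
So the identity implies (a), and so does the usual choice $\gamma_t\le1/L_t$.

Case (b) adds just one inequality to the assertion $q_t<1$ made in [1]. That inequality cannot be relaxed.

**Proposition 2.** *Let Assumptions 2 and 3 hold with scalar blocks. Suppose that $f(\cdot,0)$ is quadratic and that $\hat u^0$ is interior to $U$. If (2) holds at $t=0$ with a factor $q_0$ for all initial vectors and schedules, then $\gamma_0\Lambda_0\le1+q_0$.*

*Proof:* Let $Q$ be the Hessian, and choose $i$ with $\sum_j|Q_{ij}|=\Lambda_0$. Put $v_j=\operatorname{sign}(Q_{ij})$, so that $v_i=1$. Start every agent at $\hat u^0+\varepsilon v$. Let all agents compute once and then exchange their results, so that $c(0)=1$ and $D_0=\varepsilon$. For small $\varepsilon>0$, the initial vector is feasible and the projections are inactive. Since $\nabla f(\hat u^0,0)=0$, block $i$ ends with error $|1-\gamma_0\Lambda_0|\varepsilon$. By (2), this is at most $q_0\varepsilon$. $\blacksquare$

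**Remark 3.** For particular objectives, (1) may hold with a factor $q_t\le1$ smaller than $\bar q_t$. The chain then proves (2) with that factor, since it uses the gradient step only through (1). Conversely, (1) is the special case of (2) in which all agents start at $y$, compute once, and exchange their results. Thus the chain proves (2) for every choice of factors $q_t\le1$ that is valid in this one-cycle case.

## VI. Numerical Example

This example shows why (4) must be changed. Take $N=3$, $T=0$, $U=[-1,1]^3$, and
$$f(u,0)=\tfrac12u^{\mathsf T}Qu,\qquad Q=\begin{pmatrix}3&-1&-1\\-1&3&-1\\-1&-1&3\end{pmatrix}.$$
The eigenvalues of $Q$ are $1,4,4$. We have $\hat u^0=0$, $\beta_0=1$, $L_0=4$, $\Lambda_0=5$, and $R_i=2$. The stepsize $\gamma_0=2/5$ satisfies (4), and (3) gives $q_0=3/5$.

Start with $u^i_i(0)=1$ and $u^i_j(0)=-1$ for $j\ne i$. At every tick, let each agent compute and also receive $u^i_j(k+1)=u^j_j(k)$ from both other agents. This schedule meets all the requirements of [1].

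If an agent's own block is $x\in\{-1,1\}$ and its other two blocks are $-x$, then its computation returns
$$x-\tfrac25(3x+x+x)=-x.$$
It follows that $u^i(k)=(-1)^ku^i(0)$, so the error equals $1$ at all times. Yet any two consecutive ticks form a cycle, and (2) with $q_0=3/5$ would bound the error by $(3/5)^{\lfloor\kappa_0/2\rfloor}$. This is false for every $\kappa_0\ge2$. Theorem 1 gives $\bar q_0=1$ here, and with that factor (2) holds with equality.

## VII. Conclusions

The tracking bound of Behrendt and Hale follows from two facts. A computation contracts the error of its worst input, and a chain of worst inputs meets every communication cycle. This argument gives the time-invariant and time-varying bounds together, keeps the original constants under a corrected stepsize condition, and also applies when cycles span several objectives.
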